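# What Influence Weighted Subsampling Estimates: Exact Bias and Sharp Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence weighted subsampling* fits least squares to $m$ of $n$ rows, drawn with probability inversely proportional to Cook's distance. It was introduced to reduce the bias caused by corrupted covariates. We ask what happens when it is repeated.

We show that one round is a preconditioned gradient step, of length of order $m/n$, on a weighted mean of the logarithm of the absolute residual. A single round with $m=o(n)$ therefore keeps the full least squares bias, contrary to the published bound. Repetition does reduce the bias. In the Gaussian corrupted model we find the exact worst-case bias of the iterated estimator, and a sharp threshold below which it recovers noiseless coefficients exactly from any start. For isotropic corruptions in high dimension, recovery holds at every corruption magnitude if the corrupted fraction is below $8/9$, and fails at some magnitudes if it is above.

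## 1 Introduction

When some rows of a design matrix are observed with additive noise, ordinary least squares (OLS) is biased, and so are its randomized approximations. McWilliams, Krummenacher, Lučić and Buhmann [11] proposed a remedy based on regression diagnostics. Their algorithm IWS-LS computes a pilot fit, samples rows inversely to their influence on that fit, and refits. A faster variant samples inversely to the squared residual.

These sampling probabilities are singular at a zero residual. They favour rows that happen to agree with the pilot, whether or not those rows are clean, so the refit stays close to the pilot. It is then natural to use the refit as a new pilot. *Where does this iteration go, how long does it take, and when does it find the true coefficients?*

**Outline and Contributions.** We describe the model in §2, review related methods in §3 and define the iteration in §4. Our results are in §5.

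- For sub-Gaussian data with a smooth residual distribution, we give a uniform finite sample expansion of one round (Theorem 1). It implies that IWS-LS has the same limit as OLS when $m=o(n)$ (Corollary 2).
- For Gaussian data with any corruption covariance, one explicit number $\vartheta$ governs the iteration. At noise level $\sigma$, the worst-case bias is exactly $\sigma\sqrt{\vartheta/(1-\vartheta)}$ if $\vartheta<1$, and is unbounded otherwise (Theorem 3). An extrapolated iteration attains this bias in a constant number of rounds.
- Without noise, the iteration reaches the true coefficients exactly if $\vartheta<1$, and can be trapped if $\vartheta>1$ (Theorem 4). This gives the threshold $8/9$ (Corollary 5).

Proofs are in the supplement.

## 2 Statistical model

We observe $n$ independent copies of $(z,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^\top\beta+\epsilon,\qquad z=x+uw .$$
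Here $x,w,\epsilon$ are centred and sub-Gaussian, $u$ is Bernoulli with mean $\pi\in(0,1)$, and all four are independent. A row is *clean* if $u=0$ and *corrupted* if $u=1$. We write
$$\operatorname{Cov}(x)=I,\qquad \operatorname{Cov}(w)=S,\qquad s=\|S\|,\qquad \operatorname{Var}(\epsilon)=\sigma^2 .$$

Sampling and refitting commute with linear changes of coordinates. A general covariance $\Sigma_x$ is therefore covered by taking $S=\Sigma_x^{-1/2}\Sigma_w\Sigma_x^{-1/2}$ and measuring coefficients in the $\Sigma_x$-norm.

The *Gaussian model* is the case in which $x,w,\epsilon$ are Gaussian, as in the corrupted-data simulations of [11]. In all cases the population OLS solution is $(I+\pi S)^{-1}\beta$.

## 3 Refitting after diagnostics

**One-step estimators.** Least squares computed after discarding large residuals is known to inherit properties of the pilot, including its rate of convergence [7, 17]. Johansen and Nielsen [8] study the iterated version. These works use a cut-off that does not shrink. Here the retained fraction is small, and the motion comes from the heavy tail of the sampling rule.

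**Iterative trimming and reweighting.** Hard thresholding of residuals converges globally when a small fraction of the responses is corrupted [2], and locally in mixtures of regressions [14]. Iteratively reweighted least squares converges globally for the convex $\ell_1$ loss [12, 13].

The closest result to ours is due to Peng, Kümmerle and Vidal [13]. They note that inverse squared residual *weights* correspond to a sum-of-logarithms objective, and they prove quadratic convergence. Their start must be so accurate that the total prediction error is less than the smallest corrupted residual. Their range space condition also requires a clean majority. They recommend a least squares start on empirical grounds.

These works allow adversarial corruptions, while ours are random. In exchange we obtain global convergence for the nonconvex rule, with a sharp threshold that allows a corrupted majority. We know of no earlier result of this kind for inverse residual or inverse influence sampling. Our worst-case bias criterion is in the spirit of [10].

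## 4 Iterated influence weighted subsampling

Let $e_i(b)=y_i-z_i^\top b$ be the residuals and $l_i=z_i^\top(Z^\top Z)^{-1}z_i$ the leverages. The *score* of row $i$ is $\tilde a_ie_i(b)^2$. Influence weighting (IWS) uses $\tilde a_i=l_i/(1-l_i)^2$, and residual weighting (RWS) uses $\tilde a_i=1$.

We draw $m$ distinct rows successively, with probabilities inversely proportional to their scores. Equivalently, we draw independent standard exponential variables $E_i$ and keep the $m$ rows with the smallest $E_i\tilde a_ie_i(b)^2$ [5]. Let $T(b)$ be the least squares fit to these rows, and put $r=m/n$. The estimator of [11] is $\hat\beta_{\rm IWS}=T(\hat\beta_{\rm OLS})$. That paper does not specify whether rows are replaced, so Corollary 2 covers both readings.

> **Algorithm 1. Iterated subsampling.**
> **Input:** start $b_0$, step factor $\omega\ge1$, tolerance $\tau>0$.
>
> For $k=0,1,\dots$
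> 1. Compute $T(b_k)$ with fresh variables $E_i$.
> 2. If $\|T(b_k)-b_k\|\le\tau r$, **output** $\hat\beta=b_k$.
> 3. Otherwise set $b_{k+1}=b_k+\omega\,(T(b_k)-b_k)$.

The *plain iteration* is $b_{k+1}=T(b_k)$, with no stopping rule.

**Ideal weights.** Leverages depend on the whole sample. We compare them with weights $a_i>0$ for which the triples $(z_i,y_i,a_i)$ are i.i.d. The comparison has *accuracy* $\eta$ if, with probability at least $1-n^{-5}$, a common rescaling of the $\tilde a_i$ gives $\max_i|\tilde a_i/a_i-1|\le\eta$.

In the Gaussian model we take $a=1$ on clean rows and $a=\kappa\ge1$ on corrupted rows. For RWS, $\kappa=1$ and $\eta=0$. For IWS,
$$\kappa=1+\frac{\operatorname{tr}\big(S(I+\pi S)^{-1}\big)}{\operatorname{tr}\big((I+\pi S)^{-1}\big)},\qquad \eta\lesssim\sqrt{\frac{\log n}{p}}+\sqrt{\frac pn},\tag{1}$$
whenever the last bound is small (§SI.2).

**Computational complexity.** Given the weights, one round costs $O(np+mp^2)$. The plain iteration needs at least of order $n/m$ rounds (Theorem 4), so with a direct solver it saves nothing over OLS.

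Extrapolation restores the saving. With $b_0=0$, $m\asymp\sqrt{np\log^3n}$ and $\omega\asymp n/m$, Theorem 3 needs $O(1)$ rounds, at total cost $\tilde O(np+\sqrt n\,p^{5/2})$. The randomized leverages of [4], at relative accuracy $1/\log^2 n$, fit within this budget and only add that amount to $\eta$, up to a constant.

## 5 Estimation error

Norms are Euclidean or spectral. Constants, including those hidden by $\lesssim$ and $\asymp$, do not depend on $n,m,p,\omega$, except that they may depend on $p$ when it is declared fixed. We write
$$\Delta=\frac{p\log^3n}{n},\qquad c_0=2\,\Gamma(1/2).$$

**One round.** For a vector $b$, put $e=y-z^\top b$, $\xi=\sqrt a\,e$ and $\bar z=z/\sqrt a$.

**Definition 1 (Regularity).** The row $(z,y,a)$ is *$K$-regular* on $B\subseteq\{\|b\|\le K\}$ if the following hold for all $b\in B$ and unit vectors $v$.

- (R1) The vector $(z,y)$ has sub-Gaussian norm at most $K$, and $\mathbb E[(1+(v^\top z)^2)/a]\le K$.
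- (R2) The measures $\mathbb P(\xi\in dt)$, $\mathbb E[\bar z;\xi\in dt]$ and $\mathbb E[zz^\top;\xi\in dt]$ have densities $f,g,M$ that are bounded by $K$ and $K$-Lipschitz. Also $\mathbb E[|v^\top\bar z|;\xi\in dt]\le K\,dt$.
- (R3) $f(0)\ge1/K$ and $M(0)\succeq I/K$.

Define
$$D(b)=\int_0^\infty\frac{g(t)-g(-t)}t\,dt,\qquad V(b)=\frac{M(0)^{-1}D(b)}{c_0^2f(0)},\qquad L(b)=\mathbb E\Big[\frac{\log|e|}{a}\Big].$$

**Theorem 1 (One round is a gradient step).** *Suppose the row is $K$-regular on $B$. There is $C=C(K)$ such that, if $C\Delta\le r\le1/C$ and $\eta\log(1/r)\le1/C$, then with probability at least $1-n^{-4}$,*
$$\sup_{b\in B}\|T(b)-b-rV(b)\|\le C\Big(r(r+\eta)\log\frac1r+\sqrt\Delta+\frac\Delta r\Big).$$
*Moreover $\|V\|\le C$ on $B$, and $D=-\nabla L$ on any open subset of $B$ on which $L$ is finite.*

**Corollary 2 (One round keeps the OLS bias).** *Fix $p\ge3$ and the distribution of a row. Suppose $x$ has a bounded density and $\epsilon$ has a positive Lipschitz density. If $m/\log^3n\to\infty$ and $m/n\to0$, then*
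$$\hat\beta_{\rm IWS}\to(I+\pi S)^{-1}\beta\quad\text{in probability}.$$
*If rows are drawn with replacement, this holds even without the condition $m/n\to0$.*

**Remark 1 (The published bound).** Theorem 2 of [11] bounds the limiting error by a constant times $\pi\sqrt p\,\|\beta\|/\lambda$, where $\lambda$ is the least eigenvalue of the covariance of the sampled rows. Take the Gaussian model with any fixed $p\ge3$, $\sigma=\|\beta\|=1$ and $S=I/\pi$. By Corollary 2, the limiting error is $1/2$ for every $\pi$. For sampling without replacement, $\lambda$ stays bounded below as $\pi\to0$ (§SI.3). So that bound cannot hold with a constant independent of $\pi$. Its proof replaces the realized influences by upper bounds, which loses their dependence on the residuals.

Improvements at a fixed sampling fraction are consistent with Theorem 1, since the gain from one round is governed by $m/n$.

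**Many rounds.** We now work in the Gaussian model. Define
$$\vartheta=\frac{\pi^2s}{4\kappa(1-\pi)\,\big(\kappa(1-\pi)+\pi\big)}.$$
We assume that, for a sufficiently large constant $C$,
$$C\sqrt{np\log^3n}\le m\le\frac n{C\omega},\qquad \eta\log\frac nm\le\frac1C.\tag{2}$$
The second condition is vacuous for RWS. For IWS it holds when $p/\log^3n$ and $n/m$ are large enough.

Constants may now depend on $\pi,s,\kappa,\sigma$ and on the parameters $R,\varepsilon,\tau,\rho$ below. They do not otherwise depend on $S$ or $\beta$. The start $b_0$ may depend on the data.

**Theorem 3 (Exact worst-case bias).** *Let $\sigma,R,\varepsilon>0$, fix a sufficiently small $\tau>0$, and assume (2). Each of the following conclusions holds with probability at least $1-1/n$.*

*(a) If $\vartheta<1$ and $\|\beta\|,\|b_0\|\le R$, then Algorithm 1 stops after $O(n/(\omega m))$ rounds, and*
$$\|\hat\beta-\beta\|\le\sigma\sqrt{\frac{\vartheta}{1-\vartheta}}+\varepsilon .$$

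*(b) Let $\rho=\sigma\sqrt{\vartheta/(1-\vartheta)}$ if $\vartheta<1$, and let $\rho>0$ be arbitrary otherwise. For every $S\ne0$ there is a $\beta$, whose norm depends only on $\pi,s,\kappa,\sigma,\rho$, such that Algorithm 1 started from OLS has $\|\hat\beta-\beta\|\ge\rho-\varepsilon$.*

**Remark 2 (Signal and noise).** The OLS bias is proportional to the size of $\beta$. Below the threshold, the worst-case bias of the iteration is proportional to the noise level instead. In the simulation design of [11] with $\pi=0.3$, $s=0.16$, $\sigma=0.1$ and $\|\beta\|\approx\sqrt{500}$, the OLS bias is about $1.02$. The worst-case bias in Theorem 3 is less than $0.008$.

**Theorem 4 (Exact recovery).** *Let $\sigma=0$, $\|\beta\|\le R$, $\beta^\top S\beta\ge1/R$ and $\varepsilon>0$. Run the plain iteration, and assume (2) with $\omega=1$.*

*(a) If $\vartheta<1$ and $\|b_0\|\le R$, then with probability at least $1-\varepsilon$ the iteration reaches $\beta$ exactly within $O(n/m+\log n)$ rounds, and stays there.*

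*(b) If $\vartheta>1$, $S\beta=s\beta$ and $b_0=\hat\beta_{\rm OLS}$, then with probability at least $1-1/n$ we have $\|b_k-\beta\|\gtrsim1$ for all $k\le n^2$.*

*(c) If $b_0=\hat\beta_{\rm OLS}$, then with probability at least $1-1/n$, halving the error takes $\Omega(n/m)$ rounds.*

**Corollary 5 (The role of leverage).** *For RWS, $\vartheta<1$ if and only if $s<4(1-\pi)/\pi^2$. For IWS, the supremum of $\vartheta$ over all $p$ and all $S$ with condition number at most $N$ is*
$$\frac N4\Big(\frac1{\sqrt{1-\pi}}-1\Big)^2 .$$
*In particular, let $S=sI$. If $\pi<8/9$, IWS is below threshold for every $s$. If $\pi>8/9$, it is above threshold at $s=(1-\pi)^{-1/2}$.*

**Remark 3 (Influence versus residuals).** The two rules behave differently under large corruptions. For every $\pi>0$, large enough corruptions trap RWS. For isotropic corruptions of any fixed magnitude and small $\pi$, the worst-case bias of IWS is at most $\sigma(\pi/4+O(\pi^2))$. Thus iteration achieves the aim of [11], a bias bound free of the corruption magnitude, and it does so without the factor $\sqrt p\,\|\beta\|$.

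An upper bound also holds for non-Gaussian corruptions.

**Proposition 6 (Sub-Gaussian corruptions).** *Let $x$ and $\epsilon$ be Gaussian and let $w$ be sub-Gaussian. If $\pi(1.29+0.77\sqrt s)<1$, then Theorem 3(a) holds for RWS with $\sqrt\vartheta$ replaced by $0.77\,\pi\sqrt s/(1-1.29\,\pi)$. The constants also depend on the sub-Gaussian norm of $w$.*

**Comparison with least absolute deviations.** In the noiseless Gaussian model, the population $\ell_1$ loss is proportional to
$$(1-\pi)\|b-\beta\|+\pi\sqrt{\|b-\beta\|^2+b^\top Sb}.$$
It is minimized at $\beta$ exactly when $\pi\|S\beta\|\le(1-\pi)\sqrt{\beta^\top S\beta}$. This holds for all $\beta$ exactly when $s\le(1-\pi)^2/\pi^2$. That limit applies to every $\ell_1$ solver, including the globally convergent methods of [12, 13]. Iterated RWS tolerates a corruption variance larger by the factor $4/(1-\pi)$.

## 6 Conclusions

Inverse influence sampling is a small-step descent method for a logarithmic loss. One round on a small subsample does not remove the least squares bias, while repeated or extrapolated rounds reduce it to an exactly computable level. The thresholds found here describe these algorithms and are not information-theoretic limits of the model. Sharp thresholds for non-Gaussian data, and for IWS in fixed dimension, remain open.

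---

# Supplementary Information

The standard concentration results used below are stated in §SI.4 as Facts A–C.

## SI.1 Moments of the subsample

Let $J(b,h)=\{i:E_i\xi_i^2\le h^2\}$. For a set $\mathcal I$ of rows, put
$$G_{\mathcal I}=\frac1n\sum_{i\in\mathcal I}z_iz_i^\top,\qquad d_{\mathcal I}=\frac1n\sum_{i\in\mathcal I}z_ie_i .$$
Also put $W=n^{-1}\sum_{i\in J(b,2h)}e_i^2$.

**Lemma 7.** *Assume (R1), (R2) and $\Delta\le1$. With probability at least $1-n^{-6}$, the following hold simultaneously for all $b\in B$, $0<h\le1/4$, $0\le\zeta\le1/2$, and all $\mathcal I$ with $J(b,(1-\zeta)h)\subseteq\mathcal I\subseteq J(b,(1+\zeta)h)$:*
$$\Big|\frac{|\mathcal I|}n-c_0hf(0)\Big|+\|G_{\mathcal I}-c_0hM(0)\|\lesssim h\Big(\zeta+h\log\frac1h\Big)+\sqrt{h\Delta}+\Delta,\tag{3}$$
$$\|d_{\mathcal I}-h^2D\|\lesssim h^2\Big(h+\zeta\log\frac1h\Big)+\sqrt\Delta\,\big(h+\sqrt W\big),\qquad W\lesssim h^2+\Delta.\tag{4}$$

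**Proof.** *Expectations.* Given a row, it belongs to $J(b,h)$ with probability $q(\xi/h)$, where $q(t)=1-e^{-1/t^2}$. We have $\int q=c_0$. Both $q(t)$ and $|1-t^2q(t)|$ are at most $\min(1,t^{-2})$. By (R2),
$$\Big|\int q(t/h)f(t)\,dt-c_0hf(0)\Big|\lesssim\int\min(1,h^2/t^2)\min(|t|,1)\,dt\lesssim h^2\log\frac1h,$$
and the same holds for $M$.

Since $ze=\bar z\xi$,
$$\mathbb E[ze;J(b,h)]-h^2D=h^2\int_0^\infty\frac{g(t)-g(-t)}t\Big(\frac{t^2}{h^2}q(t/h)-1\Big)dt=O(h^3).$$
The integral defining $D$ converges, and $\|D\|\lesssim1$, because $g$ is Lipschitz and $\int|v^\top g|\le\mathbb E|v^\top\bar z|\le\sqrt K$.

Put $h_\pm=(1\pm\zeta)h$. Using (R2) on $|\xi|\le1$ and (R1) elsewhere,
$$\mathbb E\big[|v^\top ze|;J(b,h_+)\setminus J(b,h_-)\big]\le(h_+^2-h_-^2)\,\mathbb E\Big[\frac{|v^\top\bar z|}{|\xi|}e^{-h_-^2/\xi^2}\Big]\lesssim\zeta h^2\log\frac1h.\tag{5}$$
Finally, $q(t)\le t^{-2}$ and (R1) give
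$$\mathbb E\big[(1+(v^\top z)^2)e^2;J(b,2h)\big]\le4Kh^2.\tag{6}$$

*Fluctuations.* Let $\Delta_0=p\log n/n$, and let $\phi$ be one of $(v^\top z)^2$, $e^2$, $(v^\top ze)_+$. By Fact A, the sets $A$ of the form $J(b,h)$, $\{\phi>t\}$ or their intersection satisfy, uniformly,
$$|\mathbb P_nA-\mathbb PA|\lesssim\sqrt{\Delta_0\,\mathbb PA}+\Delta_0,\tag{7}$$
where $\mathbb P_n$ is the empirical measure. By Fact B and a union bound over subsets, every set $F$ of $O(p\log n)$ rows satisfies, uniformly in $v$ and $b$,
$$\frac1n\sum_{i\in F}\big((v^\top z_i)^2+e_i^2\big)\lesssim\Delta_0\log n.\tag{8}$$

Fix $J=J(b,h')$ with $h'\le2h$, so that $\mathbb PJ\lesssim h$. Its size is controlled by (7). For the other sums we use $\phi=\int_0^\infty\mathbf 1\{\phi>t\}\,dt$ and split the integral at a level $t_0$.

For $\phi=(v^\top z)^2$ or $e^2$, choose $t_0\asymp\log n$ so that $\mathbb P(\phi>t_0)+\mathbb E(\phi-t_0)_+\le1/n$. By (7), only $O(p\log n)$ rows exceed $t_0$, and (8) bounds their contribution. Integrating (7) up to $t_0$ gives
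$$\|G_J-\mathbb EG_J\|\lesssim\sqrt{h\Delta}+\Delta .$$
Integrating its consequence $\mathbb P_nA\le2\mathbb PA+O(\Delta_0)$ and using (6) gives $W\lesssim h^2+\Delta$.

For $\phi=(v^\top ze)_+$, choose $t_0=h/\sqrt{\Delta_0}$. By (6), $\mathbb P(\phi>t,J)\lesssim\min(1,h^2/t^2)$. Integrating (7) up to $t_0$ gives an error $O(h\sqrt{\Delta_0}\log n)=O(h\sqrt\Delta)$. Above $t_0$, the expectation is $O(h^2/t_0)=O(h\sqrt\Delta)$. Again only $O(p\log n)$ rows of $J$ exceed $t_0$. By (8) and Cauchy–Schwarz, they contribute $O(\sqrt{\Delta W})$.

*Sandwiching.* A sum of nonnegative terms over $\mathcal I$ lies between the corresponding sums over $J(b,h_-)$ and $J(b,h_+)$. This gives (3). Applying it to the positive and negative parts of $v^\top ze$, and using (5), gives (4). ∎

## SI.2 The Gaussian model

**Leverage.** Let $\Sigma=I+\pi S$. By Fact B, uniformly in $i$,
$$nl_i=z_i^\top\Sigma^{-1}z_i\,\Big(1+O\big(\sqrt{(p+\log n)/n}\big)\Big).\tag{9}$$
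By Fact C, $z_i^\top\Sigma^{-1}z_i=\operatorname{tr}(\Sigma^{-1}(I+u_iS))\,(1+O(\sqrt{\log n/p}))$. In particular $l_i\lesssim p/n$, and (1) follows. Fact B applied to $(z,y)$ also gives
$$\|\hat\beta_{\rm OLS}-\Sigma^{-1}\beta\|\lesssim\sqrt{(p+\log n)/n}.\tag{10}$$
Neither (9) nor (10) uses Gaussianity.

**The vector field.** Write $\delta=b-\beta$, $\alpha_0=1-\pi$ and $\alpha_1=\pi/\kappa$, so that
$$\vartheta=\frac{s\alpha_1^2}{4\alpha_0(\alpha_0+\alpha_1)}.$$
Given $u=j\in\{0,1\}$, the residual is Gaussian with variance
$$Q_j=\sigma^2+\|\delta\|^2+j\,b^\top Sb .$$
Put $\gamma_j=\tfrac12\nabla Q_j=\delta+jSb$. Given also $e$, the vector $z$ is Gaussian with mean $-\gamma_je/Q_j$ and covariance $C_j=I+jS-\gamma_j\gamma_j^\top/Q_j$.

Let $\varphi_j$ be the $N(0,\kappa^jQ_j)$ density multiplied by $\mathbb P(u=j)$. Then
$$f=\sum_j\varphi_j,\qquad g(t)=-\sum_j\frac{t\varphi_j(t)}{\kappa^jQ_j}\gamma_j,\qquad M(t)=\sum_j\varphi_j(t)\Big(C_j+\frac{t^2\gamma_j\gamma_j^\top}{\kappa^jQ_j^2}\Big).\tag{11}$$
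Up to an additive constant,
$$L=\tfrac12(\alpha_0\log Q_0+\alpha_1\log Q_1).$$

The identity $Q_1-\gamma_1^\top(I+S)^{-1}\gamma_1=\sigma^2+\beta^\top S(I+S)^{-1}\beta$ gives
$$C_1\succeq\frac{\sigma^2+\beta^\top S\beta/(1+s)}{Q_1}\,I .$$
Call a set *tame* if $\|b\|$ and $1/Q_0$ are bounded on it by constants. Under the assumptions of Theorem 3 or 4, these formulas show that the row is regular on tame sets. On such sets, $V$ and $\nabla L$ are bounded and Lipschitz, and $V=-\mathcal A\nabla L$ for a symmetric matrix $\mathcal A(b)$ with eigenvalues of order one. No constant depends on $p$. Sublevel sets of $L$ are bounded, because $Q_1\ge Q_0$.

**Lemma 8 (Location of critical points).** *If $Q_0>0$, then*
$$\|\delta\|\le\sqrt{\vartheta Q_0}+Q_0\|\nabla L\|/\alpha_0 .$$

**Proof.** Differentiation gives
$$Q_1\nabla L=H\delta+\alpha_1Sb,\qquad H=\alpha_0+\alpha_1+\alpha_0\frac{b^\top Sb}{Q_0}.\tag{12}$$
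By the arithmetic–geometric mean inequality, $H\ge2\sqrt{\alpha_0(\alpha_0+\alpha_1)\,b^\top Sb/Q_0}$. Hence
$$\alpha_1\|Sb\|\le\alpha_1\sqrt{s\,b^\top Sb}\le H\sqrt{\vartheta Q_0}.\tag{13}$$
Divide (12) by $H$ and use $H\ge\alpha_0Q_1/Q_0$. ∎

## SI.3 Proof of main theorems

**Proof of Theorem 1.** Rescale the $\tilde a_i$ as in the definition of $\eta$. Let $\mathcal I$ be the sampled set, and let $\hat h^2$ be the $m$th smallest value of $E_i\tilde a_ie_i^2$. Then $\mathcal I$ satisfies the inclusions of Lemma 7 with $h=\hat h$ and every $\zeta\in(\eta,1/2]$.

Put $h_0=r/(c_0f(0))$. By (3) with $\zeta=0$,
$$|J(b,h_0/2)|<m<|J(b,2h_0)|,$$
so $\hat h\asymp r$. Let $\mu=\eta+r\log(1/r)+\sqrt{\Delta/r}$. Applying (3) and (4) at $\hat h$, with $\zeta\downarrow\eta$, gives $\hat h=h_0(1+O(\mu))$ and
$$G_{\mathcal I}=c_0h_0\big(M(0)+O(\mu)\big),\qquad d_{\mathcal I}=h_0^2D+O\Big(r^2\mu+r^2\eta\log\frac1r+r\sqrt\Delta+\Delta\Big).$$
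The expansion follows from $T(b)-b=G_{\mathcal I}^{-1}d_{\mathcal I}$ and (R3). The bound on $V$ follows from $\|D\|\lesssim1$.

For the last claim, let $L_t(b)=\frac12\mathbb E[a^{-1}\log(1+\xi^2/t^2)]$. Its gradient is $-\mathbb E[\bar z\xi/(\xi^2+t^2)]$, which equals $-D+O(t)$ uniformly by (R2). By dominated convergence, $L_t(b)-L_t(b')\to L(b)-L(b')$ as $t\downarrow0$. Hence $\nabla L=-D$. ∎

**Proof of Corollary 2.** Take $a=z^\top\Sigma^{-1}z$. By (9) and $\max_i l_i\lesssim\log n/n$, we have $\eta\lesssim\sqrt{\log n/n}$. The vector $\bar z$ is bounded. Also $\mathbb E[1/a]<\infty$, because $z$ has a bounded density and $p\ge3$.

Let $f_\epsilon$ be the noise density. Given $(x,z)$, the variable $\xi$ has density
$$a^{-1/2}f_\epsilon\big(t/\sqrt a+z^\top b-x^\top\beta\big).\tag{14}$$
Averaging (14) against $1$, $\bar z$, $|v^\top\bar z|$ and $zz^\top$ gives (R2) on any ball. Positivity and compactness give (R3). Theorem 1 and (10) now prove the first claim.

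For sampling with replacement, let $e_i$ be the OLS residuals and let $\Omega=\sum_i(\|z_i\|e_i)^{-2}$. With probability tending to one, $\max_i l_i\le1/2$ and the sampling probabilities satisfy $p_i\asymp(\|z_i\|e_i)^{-2}/\Omega$. We work on an event depending only on $Z$ that ensures this.

The residual $e_i$ equals $(1-l_i)\epsilon_i$ plus a term independent of $\epsilon_i$. Hence $\mathbb P(\|z_i\||e_i|\le t)\lesssim t\,\mathbb E\|z\|^{-1}$. Truncating the summands of $\Omega$ at a large multiple of $n^2$ gives $\Omega=O_P(n^2)$.

Let $t$ be a large multiple of $\log n/n$. For a small constant $c$, (14) gives
$$\mathbb P\big(\|z\||e(b)|\le t,\ |v^\top z|\ge c\big)\gtrsim t,$$
uniformly over bounded $b$ and unit $v$. By Fact A, each such set contains a row. Every row with $\|z_i\||e_i|\le t$ has $mp_i\gtrsim m/(t^2\Omega)$, and this lower bound divided by $\log n$ tends to infinity. By Chernoff's bound, all these rows are drawn at least $mp_i/2$ times with probability tending to one.

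The unnormalized Gram matrix of the sample therefore has least eigenvalue $\gtrsim m/(t^2\Omega)$. The sum of the sampled $e_i^2$ has conditional mean $\lesssim m\sum_i\|z_i\|^{-2}/\Omega=O_P(mn/\Omega)$. The squared distance from refit to pilot is at most this sum divided by the least eigenvalue. It is thus $O_P(nt^2)=o_P(1)$. ∎

**The eigenvalue in Remark 1.** By (3), the second moment matrix of the sampled rows tends to $M(0)/f(0)$, evaluated at $b=\beta/2$. Their limiting distribution is symmetric, so this is also the covariance. Here $a=\|z\|^2/2$, and (14) gives $f(0)\lesssim\mathbb E\|x\|^{-1}$ uniformly in $\pi$. For $\pi\le1/2$, the clean rows alone contribute to $M(0)$ at least a constant multiple of the positive definite matrix $\mathbb E[xx^\top\|x\|^{-1}f_\epsilon(x^\top\beta/2)]$.

**Descent and tracking.** In the remaining proofs, $o(1)$ denotes a quantity that can be made uniformly small by increasing $C$ in (2). By Theorem 1 and a union bound, with probability at least $1-O(n^{-2})$,
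$$T(b)-b=r\big(V(b)+o(1)\big)\tag{15}$$
throughout a given tame set, in each of the first $n^2$ rounds. We enlarge the set slightly so that it contains each step under consideration. There are two consequences.

- *Descent.* Fix $\gamma>0$. If $\|\nabla L(b_k)\|\ge\gamma$, Taylor's theorem gives $L(b_{k+1})\le L(b_k)-c\gamma^2\omega r$ for large $C$, where $c$ does not depend on $C$.
- *Tracking.* Suppose a solution of $\dot b=V(b)$ stays in a tame set over a bounded time interval, and $b_0=b(0)+o(1)$. The discrete Gronwall inequality gives $b_k=b(k\omega r)+o(1)$ over that interval.

Suppose $\beta$ is a multiple of a unit vector $\nu$ with $S\nu=s\nu$. At points of the line $\mathbb R\nu$, (11) shows that $\nu$ is an eigenvector of $M(0)$ and that $\nabla L$ is parallel to $\nu$. The flow therefore stays on this line and moves downhill for $\psi(t)=L(t\nu)$.

**Proof of Theorem 3.** Since $\sigma>0$, sublevel sets of $L$ are tame and $L$ is bounded below. By (15), a round that does not stop has $\|\nabla L(b_k)\|\gtrsim\tau$. By descent, the iterates stay in a sublevel set and stop within $O(1/(\tau^2\omega r))$ rounds. This holds for every $\vartheta$.

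(a) At the output, (15) gives $\|\nabla L\|\lesssim\tau$. By Lemma 8,
$$\|\delta\|-\sqrt{\vartheta(\sigma^2+\|\delta\|^2)}\lesssim\tau .$$
As a function of $\|\delta\|$, the left side has derivative at least $1-\sqrt\vartheta$ and vanishes at $\sigma\sqrt{\vartheta/(1-\vartheta)}$. Taking $\tau$ small proves (a).

(b) In both cases $\rho^2\le\vartheta(\sigma^2+\rho^2)$. Let $\nu$ be a top unit eigenvector of $S$, and set
$$t_*=\sqrt{\frac{(\alpha_0+\alpha_1)(\sigma^2+\rho^2)}{\alpha_0s}},\qquad\beta=(t_*+\rho)\nu .$$
At $b=t_*\nu$ we have $H=2(\alpha_0+\alpha_1)$, and (13) holds with equality. Thus $\alpha_1st_*=H\sqrt{\vartheta Q_0}\ge H\rho$. By (12), $\psi'(t_*)\ge0$, so the flow cannot cross $t_*$ from below.

The same inequality and $\alpha_1/(\alpha_0+\alpha_1)\le\pi$ give $\rho\le\pi st_*$. The population OLS solution therefore has coordinate $(t_*+\rho)/(1+\pi s)\le t_*$. The flow from it stays at distance at least $\rho$ from $\beta$. The algorithm stops at a bounded value of $k\omega r$, so (10) and tracking prove (b). ∎

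**Proof of Theorem 4(a).** Regularity fails at $\beta$, so a neighbourhood of $\beta$ needs a separate argument. Let $0<\rho=\|\delta\|\le\rho_0$, where $\rho_0$ is a small constant. Put $\nu=\delta/\rho$ and $P=I-\nu\nu^\top$. In Steps 1 and 2, making $o(1)$ small also requires $\rho_0$ to be small, and implied constants do not depend on $\rho_0$.

*Step 1: the two groups.* Condition on the labels $u_i$. With overwhelming probability both groups have size of order $n$. We apply Lemma 7 to each group.

The corrupted rows are regular on a ball around $\beta$. For a clean row, $e/\rho=-x^\top\nu$. This is the residual at $\nu$ of the row $(x,0,1)$, which satisfies (R1) and (R2) on the unit sphere. For that row, $D=-\nu$ and $M(0)=f(0)P$, where $f$ is the standard normal density.

By (3), a threshold $h\asymp r\rho$ selects a fraction $\asymp h/\rho$ of the clean rows and a fraction $O(h+\Delta)$ of the corrupted rows. Hence $\hat h\asymp r\rho$.

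Split $G=G_{\mathcal I}=G_0+G_1$ and $d_{\mathcal I}=d_0+d_1$ by group. Then $d_0=-\rho G_0\nu$. Since $\Delta=o(1)r^2$, Lemma 7 gives, for some $\mu\asymp r^2$,
$$G_0\nu=\mu(\nu+o(1)),\qquad PG_0P\succeq crP,$$
$$\big(cr\rho-O(\Delta)\big)I\preceq G_1\preceq O(r\rho+\Delta)\,I .$$
The first line implies $G_0\succeq c'r^2I$. Therefore
$$\lambda_{\min}(G)\asymp\nu^\top G\nu\asymp r(r+\rho),\qquad\|PG\nu\|\lesssim r(r+\rho).\tag{16}$$

For a suitable constant $C_1$, the quantity $W$ of the corrupted group satisfies $W\lesssim r^2\rho^2Y$, where
$$Y=\frac1{nr^2\rho^2}\sum_ie_i^2\,\mathbf 1\{E_ie_i^2\le C_1r^2\rho^2\}.$$
Given the data and all earlier rounds, $Y$ has mean at most $C_1$, because the $E_i$ are fresh. By (4) and (2),
$$\|d_1\|\lesssim r^2\rho^2\big(1+\log(1/\rho)\big)+\sqrt\Delta\,r\rho\,(1+\sqrt Y)=o(1)\,r^2\rho\,(1+\sqrt Y).\tag{17}$$

*Step 2: contraction.* We have
$$T(b)-\beta=\rho\,(\nu-G^{-1}G_0\nu)+G^{-1}d_1 .$$
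Write $G^{-1}G_0\nu=\lambda\nu+\chi$ with $\chi\perp\nu$. Put $\lambda_*=\nu^\top G_0\nu/\nu^\top G\nu$, so that $\lambda_*\le1$ and $\lambda_*\asymp r/(r+\rho)$.

Project the equation $G(\lambda\nu+\chi)=G_0\nu$ onto $\nu^\perp$ and onto $\nu$. By Step 1, this gives
$$\|\chi\|\lesssim r+|\lambda|(r+\rho),\qquad|\lambda-\lambda_*|\lesssim\|\chi\| .$$
Since $r+\rho$ is small, it follows that $|\lambda-\lambda_*|+\|\chi\|\lesssim(r+\rho)\lambda_*$. Hence $\|\nu-G^{-1}G_0\nu\|\le1-\lambda_*/2$. Together with (16) and (17), this yields a constant $c\in(0,1/2)$ with
$$\|T(b)-\beta\|\le\rho-\frac{r\rho}{r+\rho}\Big(2c-o(1)(1+\sqrt Y)\Big).\tag{18}$$

*Step 3: hitting time.* Put $\rho_1=\varepsilon\rho_0/4$, assuming as we may that $\varepsilon<1$. Lemma 8 gives $\|\nabla L\|\ge\alpha_0(1-\sqrt\vartheta)/\|\delta\|$. On the part of a sublevel set where $\|\delta\|\ge\rho_1$, both $L$ and $\|\nabla L\|$ are bounded below, the latter by a positive constant. By descent, the iterates enter $\{\|\delta\|\le\rho_1\}$ within $O(1/r)$ rounds.

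From that time on let $X_k=\|b_k-\beta\|$, but set $X_k=0$ once one of the high probability events above has failed. Such a failure has probability $O(n^{-2})$ over $n^2$ rounds. The right side of (18) is nonnegative, so whenever $X_k\le\rho_0$,
$$\mathbb E[X_{k+1}\mid\text{past}]\le X_k-c\,\frac{rX_k}{r+X_k}.$$

Stop the process when it leaves $(n^{-4},\rho_0]$. By the maximal inequality for supermartingales, it leaves upwards with probability at most $\rho_1/\rho_0=\varepsilon/4$.

The function $\Phi(t)=t/r+\log(1+n^4t)$ is increasing and concave, and $\Phi'(t)\ge(r+t)/(2rt)$ for $t\ge n^{-4}$. So $\Phi(X_k)$ falls by at least $c/2$ per round in conditional expectation until the exit. The expected exit time is therefore $O(1/r+\log n)$. By Markov's inequality, with probability at least $1-\varepsilon/2-O(n^{-2})$ we reach $\|\delta\|\le n^{-4}$ within $O(1/r+\log n)$ rounds.

*Step 4: termination.* On corrupted rows, $e_i(\beta)\sim N(0,\beta^\top S\beta)$. With probability $1-O(1/n)$, all these residuals exceed $n^{-2}$ in absolute value and all $\|z_i\|\le n$. If $0<\rho\le n^{-4}$, then $|e_i(b)|\ge n^{-2}/2$ on corrupted rows. Since $\hat h\lesssim r\rho$, such a row is drawn only if $E_i\lesssim n^{-4}$.

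With probability $1-O(n^{-3})$, the next sample is therefore entirely clean. Any $m\ge p$ clean rows have full rank almost surely, so the refit equals $\beta$. At $b=\beta$ exactly the clean rows have score zero, and there are more than $m$ of them. The iteration stays at $\beta$. ∎

**Proof of Theorem 4(b).** Write $\beta=\|\beta\|\nu$. For $t<\|\beta\|$ put $\theta=t/(\|\beta\|-t)$, which increases with $t$. By (12), $-\psi'(t)$ has the sign of
$$\alpha_0s\theta^2-\alpha_1s\theta+\alpha_0+\alpha_1 .$$
Since $\vartheta>1$, this quadratic has two positive roots. They give a local minimum $t_1$ and a local maximum $t_2$ of $\psi$, with $t_1<t_2<\|\beta\|$.

The population OLS solution has $\theta=1/(\pi s)$. The quadratic is positive for all $\theta\le1/(\pi s)$, because $\alpha_1/\pi\le\alpha_0+\alpha_1$. So the flow from that solution increases to $t_1$.

Choose levels $\psi(t_1)<\ell_1<\ell_2<\psi(t_2)$, and let
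$$U=\{b:\nu^\top b<t_2,\ L(b)\le\ell_2\}.$$
This set is tame. By (10) and tracking, the iterates enter $U$ within $O(1/r)$ rounds while staying away from $\beta$. We show that they do not leave it.

For $b=t\nu+\chi$ with $\chi\perp\nu$, we have
$$L(b)\ge\psi(t),\qquad\chi^\top\nabla L(b)\ge\alpha_0\|\chi\|^2/Q_0 .$$
The first inequality shows that $t\le t_2-c$ on $U$. The second shows that $\|\nabla L\|\gtrsim1$ on $U\cap\{L\ge\ell_1\}$. Indeed, a small gradient forces $\chi$ to be small, and then $\psi'(t)$ to be small. This puts $t$ near $t_1$ and gives $L(b)<\ell_1$.

By descent, a step from $U\cap\{L\ge\ell_1\}$ lowers $L$. A step from $U\cap\{L<\ell_1\}$ raises $L$ by at most $O(r)$. Steps have length $O(r)$, so neither kind leaves $U$. Thus $\|b_k-\beta\|\ge\|\beta\|-t_2$ from the entry time up to round $n^2$. The constants are uniform because $t_1,t_2$ are proportional to $\|\beta\|$, which lies in $[(Rs)^{-1/2},R]$. ∎

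**Proof of Theorem 4(c).** By (10), the initial error is at least $\pi\|S\beta\|/(1+\pi s)-o(1)\gtrsim1$. The annulus on which the error is between half and twice its initial value is tame. By (15), steps from it have length $O(r)$, so leaving it takes $\Omega(1/r)$ rounds. ∎

**Proof of Corollary 5.** The claim for RWS is the case $\kappa=1$. In general, with $\theta=\pi/(1-\pi)$,
$$\vartheta=\frac{s\theta^2}{4\kappa(\kappa+\theta)}.$$
By (1), $\kappa-1$ is a weighted average of the eigenvalues of $S$. Thus $\kappa\ge1+t$, where $t=s/N$. Moreover,
$$\frac{(1+t)(1+\theta+t)}t=t+\frac{1+\theta}t+2+\theta\ge\big(1+\sqrt{1+\theta}\big)^2,$$
with equality at $t=\sqrt{1+\theta}=(1-\pi)^{-1/2}$. Hence $\vartheta\le\frac N4(\sqrt{1+\theta}-1)^2$.

At that value of $t$, the bound is approached by $S=\operatorname{diag}(Nt,t,\dots,t)$ as $p\to\infty$, and it is attained when $N=1$. For $N=1$ it equals one at $\pi=8/9$. ∎

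**Proof of Proposition 6.** Let $F(t)=\mathbb E\log|t+\mathcal N|$, where $\mathcal N$ is standard normal. Then $F'(t)=\sqrt2\,\mathrm{Daw}(t/\sqrt2)$, where $\mathrm{Daw}$ is Dawson's integral, and $F''=1-tF'$. The maximum and inflection point of Dawson's integral [1] give
$$|F'|\le0.77,\qquad0\le tF'(t)\le1.29 .$$

With $A=w^\top b/\sqrt{Q_0}$, we have $L=\frac12\log Q_0+(1-\pi)F(0)+\pi\,\mathbb EF(A)$. Therefore
$$Q_0\nabla L=\big(1-\pi\,\mathbb E[AF'(A)]\big)\delta+\pi\sqrt{Q_0}\;\mathbb E[F'(A)w].$$
Since $\|\mathbb E[F'(A)w]\|\le0.77\sqrt s$, Lemma 8 holds with the stated $\vartheta$ and with $1-1.29\pi$ in place of $\alpha_0$.

Sublevel sets of $L$ are bounded, and $L$ is bounded below, because $F\ge F(0)$. The gradient and Hessian are bounded, because $L=\log\sigma+\mathbb EF((z^\top b-x^\top\beta)/\sigma)$.

Formula (14) with $a=1$ gives (R2) on balls. It also gives (R3): for a large constant $C'$, the event $\mathcal E=\{|z^\top b-x^\top\beta|\le C'\}$ satisfies $\mathbb P(\mathcal E)\ge1/2$ and, by Cauchy–Schwarz, $\mathbb E[(v^\top z)^2;\mathcal E]\ge1/2$. The proof of Theorem 3(a) uses only these properties. ∎

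## SI.4 Supporting concentration inequalities

**Fact A** ([6]; [15], see [3, Theorem 5.1]). Consider sets defined by a fixed Boolean combination of a bounded number of inequalities, each polynomial of bounded degree in $d$ real parameters. This class has VC dimension $O(d)$. For each fixed $k$, with probability at least $1-n^{-k}$, all its members satisfy
$$|\mathbb P_nA-\mathbb PA|\lesssim\sqrt{\mathbb PA\,\frac{d\log n}n}+\frac{d\log n}n .$$

**Fact B** ([16, Theorem 5.39 and Remark 5.40]). Let $A$ have $N$ i.i.d. rows in $\mathbb R^d$, with bounded sub-Gaussian norm and second moment matrix $\Sigma$. With probability at least $1-2e^{-t}$,
$$\Big\|\frac1NA^\top A-\Sigma\Big\|\lesssim\sqrt{\frac{d+t}N}+\frac{d+t}N .$$

**Fact C** ([9, Lemma 1]). Let $x$ be a standard Gaussian vector and let $A\succeq0$. With probability at least $1-2e^{-t}$,
$$|x^\top Ax-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|t .$$
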